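\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\alg}{\texttt{KernelCCE-VTR}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\oV}{\overline{V}}
\newcommand{\uV}{\underline{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\operatorname{Regret}}

\title{\bf Learning Kernel Mixture Markov Games:\\ An Elementary Regret Analysis without Confidence Events}
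\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret bound of Li, Zhou, Gu and Jordan for two-player zero-sum Markov Games whose transitions lie in a reproducing kernel Hilbert space. Their theorem states that \alg{} has regret $O(\beta H\sqrt{T\Gamma}+1)$ with high probability, where $\beta$ is the bonus parameter, $H$ the horizon, $T$ the number of episodes and $\Gamma$ the effective dimension. We give a short, self-contained proof for the same algorithm and the same parameters. The proof never shows that the confidence bounds are valid. Instead, it bounds the expected amount by which they fail, by padding the data with copies of the point at which a prediction is made. Its only probabilistic tools are the scalar inequalities of Markov and Hoeffding. It yields the explicit bound $80\beta H\sqrt{T\Gamma}$ for every positive regularization parameter.
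\end{abstract}

\section{Introduction}\label{sec:intro}

Two-player zero-sum Markov Games (MGs) are the basic model of competitive reinforcement learning \citep{shapley}. When there are too many states to enumerate, a learner has to generalize across them through a function class. \citet{li} introduced \emph{kernel mixture MGs}, in which the transition law is an unknown element of a reproducing kernel Hilbert space (RKHS). Their main theorem gives a $\sqrt T$-type bound on the cumulative duality gap of an optimistic algorithm, \alg.

Their proof begins by building an event on which every confidence bound holds, in all episodes, at all steps and for both players. Most of the difficulty lies there. The construction imports the self-normalized inequality of \citet{chowdhury}, which rests on a mixture over a Gaussian process and a stopping argument. It then passes between Gram matrices and covariance operators, and treats bias and noise separately. Later work has streamlined the imported inequality \citep{whitehouse,flynn}, but still uses a Gaussian mixture and a maximal inequality. Moreover, the algorithm runs $2H$ regressions, and a union bound over them calls for a $\log H$ term that the stated bonus does not contain. This leads us to ask: \emph{Can the theorem be proved as stated, from scalar inequalities alone and with no confidence event?}

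We show that it can. Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item We replace the confidence event by an inequality that always holds: the prediction error is at most the bonus plus a random remainder of small mean (Lemma~\ref{lem:error}). One application of Markov's inequality controls all of a player's remainders. No mixture, stopping time, infinite-dimensional limit, or union bound over steps or episodes is needed.
\item We extract everything we need about the kernel from one determinant inequality (Lemma~\ref{lem:det}). It bounds the remainders, bounds the sum of the bonuses, and settles the case of small effective dimension.
\item We recover the main theorem of \citet{li} in full, with an explicit constant and slightly weaker hypotheses (Theorem~\ref{thm:main}). Comparing each player with the joint policy actually played reduces the game to two copies of a one-player argument.
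\end{enumerate}

\paragraph{Notation.}
Let $[N]=\{1,\dots,N\}$. In a real Hilbert space, $\psi\psi^\top$ is the operator $\theta\mapsto\ip{\psi}{\theta}\psi$, and $\|\psi\|_\Lambda^2=\ip{\psi}{\Lambda\psi}$ for a positive operator $\Lambda$. Clipping to $[-H,H]$ is written $\Pi[s]=\max\{-H,\min\{H,s\}\}$. Inequalities between functions are pointwise, and logarithms are natural.

\section{Related Work}\label{sec:related}

\paragraph{Markov Games with function approximation.}
\citet{xie} proposed playing a coarse correlated equilibrium of an upper and a lower value estimate. \citet{chen} combined this device with value-targeted regression \citep{ayoub} for linear mixture MGs, and \citet{li} treated kernels. Our optimism induction is the one in these papers, with a remainder carried along. Measuring each player against the value of the joint policy is familiar from general-sum games \citep{liu}. We know of no later proof of the theorem of \citet{li}. The shortest alternative we can assemble from the literature inserts one of the confidence bounds below into their argument.

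\paragraph{Confidence bounds for sequential regression.}
The standard bounds come from the method of mixtures \citep{ay11,chowdhury}. \citet{whitehouse} reach Hilbert spaces by truncation and a limit, and \citet{flynn} mix over function values. Our condition on $\beta$ is essentially the radius of the latter paper. A second line of work follows the estimation error one observation at a time \citep{dani}, or derives confidence sets from online prediction \citep{ay12,kirschner,clerico}. The first step in our proof of Lemma~\ref{lem:error} belongs to this line, and we claim no novelty for it. It uses the forecaster of \citet{vovk} and \citet{azoury}, in a way sketched in the introduction of \citet{clerico}, and it reproves one direction of the ridge regression identity of \citet{zhdanov}. These confidence bounds guarantee coverage with high probability, whereas we use only an expectation at each fixed time.

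\paragraph{Optimism that may fail.}
Paying for underestimation in expectation is the idea behind the analysis of MOSS for finite-armed bandits \citep{audibert}. \citet{benyahmed} analyze LinUCB without valid confidence sets by a different mechanism, the curvature of the action set. Lemma~\ref{lem:det} is the usual elliptical potential computation \citep{dani,srinivas,ay11} applied to a padded list, and repeating a point is a known way to bound the information gain from below \citep[Lemma~27]{janz}. The step we have not seen elsewhere is the use of padding to obtain a summable remainder that does not depend on the query point.

\section{Preliminaries}\label{sec:prelim}

This section recalls the setting of \citet{li}: the game in Section~\ref{sec:game} and the transition model in Section~\ref{sec:kernel}.

\subsection{Two-player Markov Games}\label{sec:game}

The game has a state space $\cS$, a finite action set $\cA$ for each player, and a horizon $H$. Write $z=(x,a,b)\in\cZ=\cS\times\cA\times\cA$, where $a$ is the action of the max-player and $b$ that of the min-player. At step $h$ the reward $r_h(z)\in[-1,1]$ is known and the transition law $\PP_h(\cdot\mid z)$ is unknown. We write $\PP_hV(z)$ for the mean of $V$ under this law. All functions and selection rules are taken to be measurable, and all value functions vanish at step $H+1$.

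A joint policy $\sigma$ assigns a distribution $\sigma_h(x)$ on $\cA\times\cA$ to each step and state. Its values are
\[
Q_h^\sigma=r_h+\PP_hV_{h+1}^\sigma,\qquad V_h^\sigma(x)=\EE_{(a,b)\sim\sigma_h(x)}Q_h^\sigma(x,a,b).
\]

\paragraph{Best responses and regret.}
The values of a best response to a min-player policy $\nu$ are
\[
Q_h^{*,\nu}=r_h+\PP_hV_{h+1}^{*,\nu},\qquad V_h^{*,\nu}(x)=\max_{a}\EE_{b\sim\nu_h(x)}Q_h^{*,\nu}(x,a,b).
\]
For a max-player policy $\pi$, the values $V_h^{\pi,*}$ are defined in the same way with a minimum over $b$. All these values lie in $[-H,H]$. In episode $t$ the learner plays a joint policy $\sigma^t$, with marginals $\pi^t$ and $\nu^t$, from an initial state $x_1^t$ that may depend on the past. Its regret is
\[
\Reg(T)=\sum_{t=1}^T\Big(V_1^{*,\nu^t}(x_1^t)-V_1^{\pi^t,*}(x_1^t)\Big).
\]

\paragraph{Coarse correlated equilibrium.}
A distribution $\sigma$ on $\cA\times\cA$ with marginals $\pi,\nu$ is a \emph{coarse correlated equilibrium} (CCE) of $(Q_1,Q_2)$ at $x$ if
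\begin{equation}\label{eq:cce}
\EE_{\sigma}Q_1(x,a,b)\ge\max_{a'}\EE_{b\sim\nu}Q_1(x,a',b),\qquad
\EE_{\sigma}Q_2(x,a,b)\le\min_{b'}\EE_{a\sim\pi}Q_2(x,a,b').
\end{equation}
One exists, since any Nash equilibrium for the payoffs $(Q_1,-Q_2)$ qualifies.

\subsection{Kernel function approximation}\label{sec:kernel}

A \emph{kernel mixture MG} has transitions $\PP_h(s\mid z)=\ip{\phi(s\mid z)}{\theta_h^*}$, where $\phi$ is a feature map into an RKHS $\cH$ and $\theta_h^*\in\cH$ is unknown. For bounded $V$, let $\phi_V(z)=\sum_{s}V(s)\phi(s\mid z)\in\cH$, with an integral in place of the sum if $\cS$ is continuous. Then
\begin{equation}\label{eq:model}
\PP_hV(z)=\ip{\phi_V(z)}{\theta_h^*}.
\end{equation}
The features that can arise form the set
\[
\Phi=\{\phi_V(z):\ V:\cS\to[-H,H],\ z\in\cZ\}.
\]
\citet{li} assume that $\|\phi_V(z)\|\le1$ whenever $|V|\le1$. For us this serves only to make the effective dimension finite.

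\section{Algorithm}\label{sec:alg}

We restate \alg{} with parameters $\lambda,\beta>0$. Before episode $t$, it computes upper estimates $\oQ_h^t,\oV_h^t$, lower estimates $\uQ_h^t,\uV_h^t$ and a policy $\sigma_h^t$, for $h=H,\dots,1$ in turn.

\paragraph{Regression.}
Each earlier episode $\tau$ supplies a feature $\phi_h^\tau=\phi_{\oV_{h+1}^\tau}(z_h^\tau)$ and a target $y_h^\tau=\oV_{h+1}^\tau(x_{h+1}^\tau)$. Define
\[
L_h^t(\theta)=\lambda\|\theta\|^2+\sum_{\tau<t}\big(y_h^\tau-\ip{\phi_h^\tau}{\theta}\big)^2,\qquad
\Lambda_h^t=\lambda I+\sum_{\tau<t}\phi_h^\tau(\phi_h^\tau)^\top.
\]
Let $\theta_h^t$ minimize $L_h^t$, and let $w_h^t(z)=\|\phi_{\oV_{h+1}^t}(z)\|_{(\Lambda_h^t)^{-1}}$. The upper estimate is
\begin{equation}\label{eq:Q}
\oQ_h^t(z)=\Pi\Big[r_h(z)+\ip{\phi_{\oV_{h+1}^t}(z)}{\theta_h^t}+\beta w_h^t(z)\Big].
\end{equation}
\citet{li} write the last two terms as a maximum over the ellipsoid $\|\theta-\theta_h^t\|_{\Lambda_h^t}\le\beta$, which is the same by the Cauchy--Schwarz inequality. The lower estimate $\uQ_h^t$ is obtained by using $\uV$ in place of $\oV$ throughout and subtracting the bonus.

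\paragraph{Planning and play.}
A fixed rule selects a CCE $\sigma_h^t(x)$ of $(\oQ_h^t,\uQ_h^t)$ at each $x$, and
\[
\oV_h^t(x)=\EE_{(a,b)\sim\sigma_h^t(x)}\oQ_h^t(x,a,b),\qquad
\uV_h^t(x)=\EE_{(a,b)\sim\sigma_h^t(x)}\uQ_h^t(x,a,b).
\]
All these objects are determined by the first $t-1$ episodes. The players then follow $\sigma^t$ from $x_1^t$, which generates $z_h^t=(x_h^t,a_h^t,b_h^t)$ and $x_{h+1}^t\sim\PP_h(\cdot\mid z_h^t)$. Because of the clipping, $\phi_h^t\in\Phi$ and $|y_h^t|\le H$.

\section{Main Results}\label{sec:main}

This section states our error bound and the regret bound that follows from it. Both use the complexity measure of \citet{li}, a version of the maximal information gain of \citet{srinivas}.

\begin{definition}[Effective dimension]\label{def:eff}
Let $\Gamma=\Gamma_K(T,\lambda)$ be the supremum of $\frac12\log\det(I+K/\lambda)$ over the Gram matrices $K$ of all lists of $T$ elements of $\Phi$, not necessarily distinct.
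\end{definition}

\begin{lemma}[Prediction error]\label{lem:error}
Let $\lambda>0$ and $\delta\in(0,1)$. Suppose that $\|\theta_h^*\|\le B$ for all $h\in[H]$, and that
\begin{equation}\label{eq:beta}
\beta^2\ge H^2\big(2\Gamma+1+2\log(1/\delta)\big)+\lambda B^2.
\end{equation}
Then for each $(t,h)\in[T]\times[H]$ there is a random variable $\eta_h^t\ge0$ such that, on every outcome,
\[
|\ip{\psi}{\theta_h^t-\theta_h^*}|\le\beta\|\psi\|_{(\Lambda_h^t)^{-1}}+\eta_h^t\quad\text{for all }\psi\in\Phi,
\]
and $\EE\,\eta_h^t\le\delta H/\sqrt{T-t+1}$.
\end{lemma}

The idea is that $\beta$ budgets for $T$ observations, while only $t-1$ have been made. If $\psi$ has a large width $\|\psi\|_{(\Lambda_h^t)^{-1}}$, then filling the remaining places with copies of $\psi$ would raise the log-determinant considerably. The observed log-determinant must therefore lie well below $2\Gamma$, and the bonus has room to spare. If the width is small, then so is the error. In the proof these two effects cancel exactly.

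\begin{theorem}[RKHS function approximation]\label{thm:main}
Under the hypotheses of Lemma~\ref{lem:error}, \alg{} satisfies
\[
\Reg(T)\le80\,\beta H\sqrt{T\,\Gamma_K(T,\lambda)}
\]
with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
\citet{li} take $\lambda=1+1/T$ and $(\beta/H)^2\ge2\Gamma+2+4\log(1/\delta)+2\lambda(B/H)^2$, and conclude that $\Reg(T)=O(\beta H\sqrt{T\Gamma}+1)$ with probability at least $1-\delta$. Their condition implies \eqref{eq:beta}, so Theorem~\ref{thm:main} contains their theorem.
\end{remark}

\begin{remark}
The confidence lemma of \citet{li} is asserted for all steps and both players at once, while its proof treats one regression at level $\delta$. The direct repair replaces $\delta$ by $\delta/(2H)$ in the bonus. Theorem~\ref{thm:main} shows that the regret bound needs no such change. We neither use that lemma nor claim it.
\end{remark}

\section{Conclusions}\label{sec:concl}

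We have proved the regret bound for \alg{} from one determinant inequality, one scalar exponential moment bound and backward induction. The simplification comes from adding up the violations of the confidence bounds instead of ruling them out. We have not treated the further results of \citet{li} on selecting a single policy, Bernstein-type bonuses, misspecification and neural networks.

\newpage
\appendix
\section*{Appendix}

Appendix~\ref{app:rkhs} contains the determinant inequality, Appendix~\ref{app:main} the proof of Theorem~\ref{thm:main}, and Appendix~\ref{app:aux} the proof of Lemma~\ref{lem:error}. Besides Markov's inequality, we use two scalar facts \citep{hoeffding}.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $y\in[-H,H]$ has mean $m$, then $\EE e^{s(y-m)}\le e^{s^2H^2/2}$ for all real $s$.
\item \emph{The Azuma--Hoeffding inequality.} Let $U_1,\dots,U_T\in[0,c]$ be adapted to a filtration $(\mathcal F_t)$. With probability at least $1-p$, we have $\sum_t(\EE[U_t\mid\mathcal F_{t-1}]-U_t)\le c\sqrt{T\log(1/p)/2}$.
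\end{itemize}

\section{A Property of the Effective Dimension}\label{app:rkhs}

When a step $h$ is fixed, we write $\phi_t,y_t,L_t,\theta_t,\Lambda_t,\theta^*$ for $\phi_h^t,y_h^t,L_h^t,\theta_h^t,\Lambda_h^t,\theta_h^*$, and set
\[
w_t=w_h^t(z_h^t)=\|\phi_t\|_{\Lambda_t^{-1}},\qquad \gamma_t=\sum_{\tau<t}\log(1+w_\tau^2).
\]

\begin{lemma}[Padding]\label{lem:det}
For every $t\in[T]$ and $\psi\in\Phi$,
\[
\gamma_t+\log\Big(1+(T-t+1)\|\psi\|_{\Lambda_t^{-1}}^2\Big)\le2\Gamma.
\]
\end{lemma}

\begin{proof}
Let $n=T-t+1$, and let $K$ be the Gram matrix of $\phi_1,\dots,\phi_{t-1}$ followed by $n$ copies of $\psi$. We take operator determinants on the span of this list, which is finite-dimensional and invariant under $\Lambda_1,\dots,\Lambda_t$. The identities $\det(I+A^\top A)=\det(I+AA^\top)$ and $\det(\Lambda+vv^\top)=(1+\|v\|_{\Lambda^{-1}}^2)\det\Lambda$ give
\[
\det(I+K/\lambda)=\det\big((\Lambda_t+n\psi\psi^\top)/\lambda\big)=\big(1+n\|\psi\|_{\Lambda_t^{-1}}^2\big)\prod_{\tau<t}(1+w_\tau^2).
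\]
The left side is at most $e^{2\Gamma}$ by Definition~\ref{def:eff}.
\end{proof}

\section{Proof of Results for \alg}\label{app:main}

\subsection{A bound for one episode}

Let $u_h^t=\min\{2H,2\beta w_h^t\}$ and $U_t=\sum_{h}u_h^t(z_h^t)\in[0,2H^2]$. Write $\EE_t$ for expectation given the first $t-1$ episodes and $x_1^t$.

\begin{lemma}\label{lem:episode}
Under the hypotheses of Lemma~\ref{lem:error}, for every $t\in[T]$,
\[
V_1^{*,\nu^t}(x_1^t)-V_1^{\sigma^t}(x_1^t)\le\EE_tU_t+2\sum_{h=1}^H\eta_h^t.
\]
\end{lemma}

\begin{proof}
We omit the superscript $t$. By \eqref{eq:model}, \eqref{eq:Q} and Lemma~\ref{lem:error},
\begin{equation}\label{eq:bellman}
\oQ_h=\Pi\big[r_h+\PP_h\oV_{h+1}+e_h\big]\quad\text{with}\quad-\eta_h\le e_h\le2\beta w_h+\eta_h.
\end{equation}

First we show that $\oV_h\ge V_h^{*,\nu}-c_h$, where $c_h=\sum_{k=h}^H\eta_k$. This is trivial at step $H+1$. If it holds at step $h+1$, then the argument of $\Pi$ in \eqref{eq:bellman} is at least $Q_h^{*,\nu}-c_h$. This lower bound is at most $H$, so it survives clipping. The first inequality in \eqref{eq:cce} now gives
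\[
\oV_h(x)\ge\max_a\EE_{b\sim\nu_h(x)}\oQ_h(x,a,b)\ge V_h^{*,\nu}(x)-c_h.
\]

Next we compare $\oV$ with $V^\sigma$. Since $\Pi$ is $1$-Lipschitz and $Q_h^\sigma=\Pi[r_h+\PP_hV_{h+1}^\sigma]$,
\[
|\oQ_h-Q_h^\sigma|\le\min\big\{2H,\ |e_h|+\PP_h|\oV_{h+1}-V_{h+1}^\sigma|\big\}\le u_h+\eta_h+\PP_h|\oV_{h+1}-V_{h+1}^\sigma|.
\]
The functions $\oV_h$ and $V_h^\sigma$ are the averages of $\oQ_h$ and $Q_h^\sigma$ under $\sigma_h$, the policy being played. Averaging and iterating over $h$ therefore gives $|\oV_1-V_1^\sigma|(x_1)\le\EE_tU_t+c_1$. Adding $V_1^{*,\nu}-\oV_1\le c_1$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Condition \eqref{eq:beta} implies $\beta\ge H$, $\beta^2\ge\lambda B^2$ and $H\sqrt{2\log(4/\delta)}\le2\beta$. We also use
\begin{equation}\label{eq:log}
\min\{1,s\}\le2\log(1+s)\qquad(s\ge0).
\end{equation}

Suppose first that $\Gamma<1/4$. Taking $V\equiv1$ in \eqref{eq:model} gives some $\psi\in\Phi$ with $\|\psi\|\ge1/B$, so $\|\psi\|_{\Lambda_1^{-1}}^2\ge1/\beta^2$. Lemma~\ref{lem:det} with $t=1$ and \eqref{eq:log} yield $\min\{1,T/\beta^2\}\le4\Gamma<1$. Hence $T\le4\beta^2\Gamma$, and $\Reg(T)\le2HT\le4\beta H\sqrt{T\Gamma}$.

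Now let $\Gamma\ge1/4$. Write $\Reg(T)=R^++R^-$, where
\[
R^+=\sum_t\big(V_1^{*,\nu^t}-V_1^{\sigma^t}\big)(x_1^t),\qquad
R^-=\sum_t\big(V_1^{\sigma^t}-V_1^{\pi^t,*}\big)(x_1^t).
\]
By Lemma~\ref{lem:episode},
\[
R^+\le\underbrace{\sum_tU_t}_{\mathrm I}+\underbrace{\sum_t(\EE_tU_t-U_t)}_{\mathrm{II}}+\underbrace{2\sum_{t,h}\eta_h^t}_{\mathrm{III}}.
\]

\emph{Term I.} For each fixed $h$, Lemma~\ref{lem:det} with $t=T$ and $\psi=\phi_T$, together with \eqref{eq:log}, gives $\sum_t\min\{1,w_t^2\}\le4\Gamma$. Since $u_h^t(z_h^t)\le2\beta\min\{1,w_t\}$, the Cauchy--Schwarz inequality yields $\mathrm I\le4\beta H\sqrt{T\Gamma}$.

\emph{Term II.} By the Azuma--Hoeffding inequality, $\mathrm{II}\le H^2\sqrt{2T\log(4/\delta)}\le2\beta H\sqrt T$ with probability at least $1-\delta/4$.

\emph{Term III.} Lemma~\ref{lem:error} gives $\EE[\mathrm{III}]\le2\delta H^2\sum_{n=1}^Tn^{-1/2}\le4\delta\beta H\sqrt T$. By Markov's inequality, $\mathrm{III}\le16\beta H\sqrt T$ with probability at least $1-\delta/4$.

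Since $\sqrt T\le2\sqrt{T\Gamma}$, we obtain $R^+\le40\beta H\sqrt{T\Gamma}$ with probability at least $1-\delta/2$.

To bound $R^-$, negate the rewards and exchange the players. Negating both features and targets leaves a regression unchanged, and $\Pi$ is odd, so $-\uQ$ and $-\uV$ are the upper estimates of the new game. The two inequalities in \eqref{eq:cce} trade places, and so do $R^+$ and $R^-$. Thus $R^-$ obeys the same bound with probability at least $1-\delta/2$. Adding the two bounds proves the theorem.\qed

\section{Proof of the Auxiliary Lemma}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Fix $h$, use the notation of Appendix~\ref{app:rkhs}, and define
\[
Z_t=\|\theta_t-\theta^*\|_{\Lambda_t}^2,\qquad
M_t=\exp\Big(\frac{Z_t-\lambda B^2-H^2\gamma_t}{2H^2}\Big),\qquad
\eta_h^t=\frac{\delta HM_t}{\sqrt{T-t+1}}.
\]

\emph{Step 1: $\EE M_t\le1$.}
The loss is quadratic, with $L_t(\theta)=\min L_t+\|\theta-\theta_t\|_{\Lambda_t}^2$. In particular, $Z_t=L_t(\theta^*)-\min L_t$. Put $m=\ip{\phi_t}{\theta^*}$, $\hat m=\ip{\phi_t}{\theta_t}$ and $q=1/(1+w_t^2)$. For every $\theta$, two uses of the Cauchy--Schwarz inequality give
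\[
(y_t-\hat m)^2\le\big(|y_t-\ip{\phi_t}{\theta}|+w_t\|\theta-\theta_t\|_{\Lambda_t}\big)^2\le(1+w_t^2)\big(L_{t+1}(\theta)-\min L_t\big).
\]
Minimizing over $\theta$, and then using convexity of the square, we get
\[
\min L_{t+1}-\min L_t\ge q(y_t-\hat m)^2\ge(y_t-q\hat m)^2-(1-q)y_t^2.
\]
Here $(1-q)y_t^2\le H^2\log(1/q)=H^2(\gamma_{t+1}-\gamma_t)$. Also $L_{t+1}(\theta^*)-L_t(\theta^*)=(y_t-m)^2$. With $v=q\hat m-m$, it follows that
\[
2H^2\log\frac{M_{t+1}}{M_t}\le(y_t-m)^2-(y_t-q\hat m)^2=2v(y_t-m)-v^2.
\]
Condition on the history up to and including $z_h^t$. This fixes $M_t$, $m$ and $v$, and by \eqref{eq:model} the target $y_t\in[-H,H]$ has conditional mean $m$. Hoeffding's lemma with $s=v/H^2$ shows that $M_{t+1}/M_t$ has conditional mean at most $1$, so $\EE M_{t+1}\le\EE M_t$. Finally, $Z_1=\lambda\|\theta^*\|^2$ gives $M_1\le1$. This proves the bound on $\EE\,\eta_h^t$.

\emph{Step 2: the error bound.}
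The case $\psi=0$ is trivial, so let $\psi\in\Phi$ have width $w=\|\psi\|_{\Lambda_t^{-1}}>0$, and put $n=T-t+1$. By \eqref{eq:beta} and Lemma~\ref{lem:det},
\[
\beta^2\ge\lambda B^2+H^2\gamma_t+H^2\log(nw^2/\delta^2).
\]
Using the definition of $M_t$ and $\log s\le s$, we obtain
\[
\frac{Z_t-\beta^2}{2H^2}\le\log\frac{\delta M_t}{w\sqrt n}\le\frac{\delta M_t}{w\sqrt n}.
\]
The Cauchy--Schwarz inequality and $2\beta\sqrt{Z_t}\le\beta^2+Z_t$ now give
\[
|\ip{\psi}{\theta_t-\theta^*}|\le w\sqrt{Z_t}\le\beta w+w\,\frac{Z_t-\beta^2}{2\beta}\le\beta w+\frac{\delta H^2M_t}{\beta\sqrt n}.
\]
The width has cancelled from the last term, which is at most $\eta_h^t$ because $\beta\ge H$.
\end{proof}

\end{document}
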